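# Discretizing Unobserved Confounders by Sampling and Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the question of whether the unobserved variables of a structural causal model can be taken to be discrete. Zhang & Bareinboim (2021, Thm. 2) showed that they can, in every causal diagram with finite observed domains, without changing any observational or interventional distribution. Existing proofs construct an exact discrete substitute for each unobserved variable, either by decomposing its domain or through a theorem on means of vector-valued functions. We give a proof that needs neither construction. Models with finitely many unobserved states generate a closed set of distributions, by linear dependence. They also approximate every model, by a variance estimate. The theorem follows, together with the known finite bound on the number of states. The proof is self-contained and uses no supporting hyperplanes, no induction on dimension, and no conditioning on continuous variables.

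## 1. Introduction

This paper concerns the representation of unobserved confounding in causal models. When a causal effect is not identifiable, one may ask for its range over all models that agree with the data and with a given causal diagram (Pearl, 2000). The unobserved variables of these models live on arbitrary probability spaces. Computing the range therefore starts with showing that a concrete family of models suffices.

Balke & Pearl (1994) found such a family for instrumental variables, replacing a confounder by the response functions it selects. This replacement does not extend directly to independent confounders that share a child, since merging them loses their independence. Zhang & Bareinboim (2021) treated arbitrary diagrams by decomposing the unobserved domains into countably many rectangles. Zhang, Tian & Bareinboim (2022) strengthened the result to finite domains and counterfactual distributions.

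A second line of work comes from the study of Bell inequalities. Fritz (2016, Thm. 4.4) proved that finite hidden variables suffice approximately, and left the exact question open. Rosset, Gisin & Wolfe (2018) settled it for networks. Their argument, adapted by Fraser (2020) and Becsi & Hoban (2026), is the simplest earlier one we know. It conditions on one hidden variable at a time and applies the *barycenter theorem*: the mean of a bounded measurable function into $\mathbb R^d$ is a finite convex combination of its values. That theorem carries the passage from infinite to finite, and it needs care because the set of values need not be closed. Rosset et al. (2018, App. A) prove it by induction on dimension, splitting the measure in three, shearing, and projecting. Other proofs use supporting hyperplanes and descend to a subspace by discarding null sets (Richter, 1957; Bayer & Teichmann, 2006).

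Our aim is to remove this step. Rosset et al. deduce from exact discretization that the set of attainable distributions is closed. We argue in the opposite order: closedness is easy for finite models, and once it is known, approximate discretization is enough. This gives (1) a short proof of the theorem of Zhang & Bareinboim at full strength, and (2) from the same proof, the cardinality bound of Zhang et al. (2022) and the attainment of sharp causal bounds.

The contribution is this arrangement, which we have not seen elsewhere. The conclusions and the individual ingredients are known. The elimination of states is the step used by Carathéodory (1911), and the variance estimate is of the kind used for U-statistics (Hoeffding, 1948). The same grid of independent copies underlies the convergence proof of Navascués & Wolfe (2020), and Uchibori et al. (2026) give related approximation bounds for networks. Appendix A contains all proofs, which invoke none of the cited results.

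### 1.1. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Omega_X$ for the domain of $X$, and $\|\cdot\|$ for the Euclidean norm.

A *structural causal model* (SCM) has a finite set $\boldsymbol V$ of endogenous variables with finite domains, and a family $\boldsymbol U$ of mutually independent exogenous variables with values in arbitrary measurable spaces. Each $V\in\boldsymbol V$ is computed by a measurable function $f_V(pa_V,u_V)$, whose arguments are $Pa_V\subseteq\boldsymbol V$ and $U_V\subseteq\boldsymbol U$.

The model is *associated with* the causal diagram $\mathcal G$ that has an arrow $W\to V$ when $W\in Pa_V$, and a bi-directed arrow between distinct $V,W$ when $U_V\cap U_W\ne\emptyset$. The directed part is acyclic. As usual, arrows record arguments, and a function is free to ignore an argument.

The intervention $\mathrm{do}(\boldsymbol x)$ replaces the functions of $\boldsymbol X\subseteq\boldsymbol V$ by the constants $\boldsymbol x$. In a model $M$, the resulting distribution of $\boldsymbol V$ is $P_M(\boldsymbol v\mid\mathrm{do}(\boldsymbol x))$. The case $\boldsymbol X=\emptyset$ is the observational distribution.

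## 2. Characterizing Causal Models by Response Distributions

Fix a diagram $\mathcal G$ and the endogenous domains. Defs. 1 and 3 below are those of Zhang & Bareinboim (2021).

**Definition 1** (do-Equivalence). Two sets of SCMs over $\boldsymbol V$ are *do-equivalent* if every member of either set has a counterpart in the other with the same $P(\boldsymbol v\mid\mathrm{do}(\boldsymbol x))$ for all $\boldsymbol X$, $\boldsymbol x$ and $\boldsymbol v$.

Following Balke & Pearl (1994), we encode all these distributions in one vector. Let $\mathscr H_V$ be the finite set of functions from $\Omega_{Pa_V}$ to $\Omega_V$, and put

$$d=\prod_{V\in\boldsymbol V}|\mathscr H_V|.$$

**Definition 2** (Response distribution). The *response table* of an SCM $M$ at $\boldsymbol u$ is

$$T(\boldsymbol u)=\big(f_V(\cdot,u_V)\big)_{V\in\boldsymbol V}\in\prod_V\mathscr H_V .$$

The *response distribution* $p(M)\in\mathbb R^d$ is the probability vector of $T(\boldsymbol U)$.

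A table $t$ and an intervention $\mathrm{do}(\boldsymbol x)$ determine the endogenous values $\boldsymbol V_{\boldsymbol x}(t)$, by evaluation in topological order. Hence

$$P_M(\boldsymbol v\mid\mathrm{do}(\boldsymbol x))=\sum_{t:\ \boldsymbol V_{\boldsymbol x}(t)=\boldsymbol v}p_t(M).\tag{1}$$

It is thus enough to preserve $p(M)$. Doing so also preserves every joint counterfactual distribution, since the same table serves all interventions.

### 2.1. Canonical Diagrams

**Definition 3** (Canonical diagram). A *c-clique* is a set of nodes joined pairwise by bi-directed arrows; singletons count. Let $\boldsymbol C_1,\dots,\boldsymbol C_n$ be the maximal c-cliques of $\mathcal G$. The *canonical diagram* $\mathcal H$ keeps the directed arrows of $\mathcal G$ and replaces the bi-directed ones by exogenous nodes $R_1,\dots,R_n$, with $R_i\to V$ for each $V\in\boldsymbol C_i$.

An SCM associated with $\mathcal H$ thus has independent exogenous variables $R_1,\dots,R_n$, and the arguments of $f_V$ are $Pa_V$ and the $R_i$ with $V\in\boldsymbol C_i$.

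For example, take binary variables with $Z\to X\to Y$ and $Z\leftrightarrow X\leftrightarrow Y$. Then $R_1$ points to $Z$ and $X$, $R_2$ points to $X$ and $Y$, and $d=2\cdot4\cdot4=32$.

Passing from $\mathcal G$ to $\mathcal H$ only regroups the exogenous variables (cf. Zhang & Bareinboim, 2021, Lem. 3).

**Lemma 1.** *Every SCM associated with $\mathcal H$ is associated with $\mathcal G$. Every SCM associated with $\mathcal G$ has the same response distribution as some SCM associated with $\mathcal H$.*

## 3. Finite Canonical Characterization

Call an SCM associated with $\mathcal H$ an *$m$-state model* if every $R_i$ has domain $[m]$. States of probability zero are allowed. Let

$$K_m=\{p(N): N\text{ is an }m\text{-state model}\}\subseteq\mathbb R^d.$$

The first observation is that these sets stop growing by $m=d$.

**Lemma 2.** *The set $K_d$ is compact, and $K_m\subseteq K_d$ for every $m\ge1$.*

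The second is that they approximate every model. It suffices to draw $m$ values of each exogenous variable and give them equal weights.

**Lemma 3.** *For every SCM $M$ associated with $\mathcal H$ and every $m\ge1$, some point of $K_m$ lies within distance $\sqrt{n/m}$ of $p(M)$.*

Together, the lemmas place $p(M)$ at distance zero from the closed set $K_d$. This yields Thm. 2 of Zhang & Bareinboim (2021).

**Theorem 1.** *Let $\mathcal H$ be the canonical diagram of a causal diagram $\mathcal G$, and define two families:*

1. *$\mathscr M$ consists of all SCMs associated with $\mathcal G$.*
2. *$\mathscr N$ consists of the SCMs associated with $\mathcal H$ whose exogenous variables take values in $\mathbb N$.*

*These families are do-equivalent. Moreover, every $M\in\mathscr M$ has the same response distribution as a $d$-state model.*

To see why a limit is enough here, return to the example of Sec. 2.1. Let $R_1,R_2$ be uniform on $(0,1)$ and let $X=\mathbb 1\{R_2\le R_1\}$. Replacing only $R_1$ by a finitely supported variable produces exactly the values $P(X=1)\in(0,1)$, which is not a closed set. An argument that treats one variable at a time, with everything else fixed, must therefore show that its target is not a missing boundary point. That is the job of the barycenter theorem.

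If instead all exogenous variables have $d$ states, there are only finitely many choices of structural functions, and no boundary point is missing. The exact algebra is then confined to finite sums (Lem. 2), and the arbitrary probability spaces enter only through a second moment (Lem. 3).

### 3.1. Cardinalities of Exogenous Domains

A *c-component* of $\mathcal G$ is a connected component of its bi-directed part. Working within c-components recovers the bound of Zhang et al. (2022).

**Corollary 1.** *In Thm. 1, $R_i$ needs at most $d_i=\prod_{V\in\boldsymbol D_i}|\mathscr H_V|$ states, where $\boldsymbol D_i$ is the c-component containing $\boldsymbol C_i$.*

## 4. Bounding Causal Effects

The compactness used in the proof also applies to partial identification.

**Corollary 2.** *Let $P(\boldsymbol v)$ be the observational distribution of some member of $\mathscr M$. The set*

$$\{P_M(\boldsymbol y\mid\mathrm{do}(\boldsymbol x)):\ M\in\mathscr M,\ P_M(\boldsymbol v)=P(\boldsymbol v)\text{ for all }\boldsymbol v\}$$

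*is compact, and each of its points is attained by a $d$-state model with observational distribution $P(\boldsymbol v)$.*

In particular, finite models attain the sharp lower and upper bounds on a causal effect.

## 5. Conclusion

Discrete exogenous variables reproduce all interventional distributions of a causal diagram because the response distributions of finite models form a set that is both dense and closed. Density is a variance estimate. Closedness rests on the linear dependence of more than $d$ vectors in $\mathbb R^d$. Neither a decomposition into rectangles nor the barycenter theorem is needed.

## A. Proofs

### A.1. The Main Theorem

**Proof of Lemma 1.** Two distinct nodes lie in a common $\boldsymbol C_i$ exactly when $\mathcal G$ joins them by a bi-directed arrow. This gives the first claim.

For the second, the nodes that take a given $U\in\boldsymbol U$ as an argument form a c-clique. Assign $U$ to one $\boldsymbol C_i$ containing them. Let $R_i$ be the tuple of variables assigned to $\boldsymbol C_i$, or a constant if there are none. The tuples are disjoint, hence independent. Each $f_V$ can read $U_V$ from the $R_i$ with $V\in\boldsymbol C_i$, so the response table is unchanged. ∎

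**Proof of Lemma 2.** There are finitely many choices of structural functions for a $d$-state model. For each choice, $p(N)$ is a polynomial in the exogenous probabilities, which range over a product of closed simplices. So $K_d$ is a finite union of compact sets.

Now let $N$ be an $m$-state model in which some $R_i$ has more than $d$ states $s$ of positive probability $\theta_s$. By independence,

$$p(N)=\sum_s\theta_s q_s,$$

where $q_s\in\mathbb R^d$ is the distribution of the table with $R_i$ fixed at $s$, and does not depend on $\theta$. There are more than $d$ of these vectors, so $\sum_s c_sq_s=0$ for some $c\neq0$. Summing coordinates gives $\sum_s c_s=0$, so some $c_s$ is positive.

Replace $\theta$ by $\theta-\lambda c$, where $\lambda=\min\{\theta_s/c_s:c_s>0\}$. This is a probability vector with smaller support, and $p(N)$ is unchanged. Repeat until each $R_i$ has at most $d$ states of positive probability. After relabeling, and deleting or adding states of probability zero, we have a $d$-state model. ∎

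**Proof of Lemma 3.** Draw copies $R_i^1,\dots,R_i^m$ of each $R_i$, all $nm$ of them independent. Each outcome of this draw defines an $m$-state model $N$. Its exogenous variables $J_1,\dots,J_n$ are independent and uniform on $[m]$, and its functions are those of $M$ with the drawn value $R_i^{J_i}$ in place of $R_i$.

For $j\in[m]^n$, let $e_j\in\mathbb R^d$ be the standard basis vector indexed by the table $T(R_1^{j_1},\dots,R_n^{j_n})$. Write $p=p(M)$. Then

$$p(N)=m^{-n}\sum_j e_j,\qquad \mathbb E\,e_j=p,$$

where expectations are over the draw. Therefore

$$\mathbb E\,\|p(N)-p\|^2=m^{-2n}\sum_{j,k}\Big(\mathbb E\langle e_j,e_k\rangle-\|p\|^2\Big).$$

Every summand is at most $1$. If $j$ and $k$ differ in every coordinate, then $e_j$ and $e_k$ are independent and the summand is $0$. The remaining pairs have $j_i=k_i$ for some $i$, so they form a fraction at most $n/m$ of all pairs. The expectation is thus at most $n/m$, and some outcome satisfies $\|p(N)-p\|^2\le n/m$. ∎

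**Proof of Theorem 1.** By Lem. 1, $\mathscr N\subseteq\mathscr M$, so each member of $\mathscr N$ is its own counterpart.

Let $M\in\mathscr M$. By Lem. 1 we may assume that $M$ is associated with $\mathcal H$. By Lem. 3, $p(M)$ is a limit of points of the sets $K_m$. By Lem. 2, these points all lie in the closed set $K_d$. Hence $p(M)=p(N)$ for a $d$-state model $N$.

Give the states in $\mathbb N\setminus[d]$ probability zero and extend the functions arbitrarily, so that $N\in\mathscr N$. By Eq. (1), $M$ and $N$ agree under every intervention. ∎

### A.2. The Corollaries

**Proof of Corollary 1.** Start from the $d$-state model $N$ of Thm. 1. Each $\boldsymbol C_k$ is contained in $\boldsymbol D_i$ or disjoint from it. So the parts of the table inside and outside $\boldsymbol D_i$ are functions of disjoint sets of exogenous variables. They are independent, and the outside part does not involve $R_i$.

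Any reweighting of $R_i$ that preserves the distribution of the inside part therefore preserves $p(N)$. For each $i$ in turn, run the elimination of Lem. 2 with $q_s\in\mathbb R^{d_i}$ the distribution of the inside part when $R_i$ is fixed at $s$. ∎

**Proof of Corollary 2.** By Lem. 1 and Thm. 1, $\{p(M):M\in\mathscr M\}=K_d$. By Eq. (1), the observational constraints are linear equations in $p(M)$, so they define a compact subset of $K_d$. The set in question is the image of this subset under a linear function, again by Eq. (1). ∎
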